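# Fast rates for certifying a small Bayes risk under the margin condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Ohn and Kim (2018) explain the success of the cross-entropy by assuming that most labels are nearly deterministic. We ask how far such an assumption can be verified from the data. In their model, with one $\alpha$-smooth decision boundary in $d$ dimensions and margin exponent $\gamma$, no classifier can be learned faster than $n^{-\kappa}$, where $\kappa=\alpha\gamma/(\alpha\gamma+d-1)$. A test error therefore cannot always certify a Bayes risk below this level. We construct an upper confidence bound for the Bayes risk that is valid for every distribution, and prove that in this model it is minimax optimal, up to a logarithmic factor, at every noise level. Two cases arise. (1) If $\gamma\le d-1$, certifying that the labels are clean is as hard as learning them. (2) If $\gamma>d-1$, it is polynomially easier, and the smallest Bayes risk that can be distinguished from zero is $n^{-1+(d-1)/((\alpha+1)\gamma)}$.

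Keywords: Bayes risk, Classification, Label noise, Margin condition, Minimax testing

## 1 Introduction

Fast convergence rates in classification rest on assumptions about the true distribution, such as a smooth decision boundary and a low noise level (Mammen and Tsybakov, 1999). Kim, Ohn and Kim (2018) derived such rates for deep neural network (DNN) classifiers. Their result for the cross-entropy combines a margin condition (M) with a condition (E), which says that the conditional class probability is close to 0 or 1 for most inputs. As evidence for (E), they show a histogram of the probabilities fitted by a network. Later work has sharpened the rates under further conditions (Hu et al., 2022; Meyer, 2022) and supplied lower bounds under the margin condition (García and Petersen, 2025). These results concern the risk of the learned classifier.

Here we consider the verification step. A trained classifier makes errors both because the labels are noisy and because the sample is finite. How small a level of label noise can be certified from the sample? In particular, can we certify a Bayes risk lower than the error of any classifier we are able to learn?

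Without assumptions, the Bayes risk cannot be estimated at any uniform rate (Antos, Devroye and Györfi, 1999). Positive results use smooth class densities (Noshad, Xu and Hero, 2019), soft labels (Ishida et al., 2022), or linear models (Kong and Valiant, 2018). None of these is available when only the boundary is smooth. To our knowledge, the question has not been studied in that setting. The best available guarantee there is the test error of a rate-optimal classifier, and no lower bound is known.

We determine the optimal rate up to a logarithmic factor, for every smoothness $\alpha\ge1$, dimension, margin exponent and noise level. It improves polynomially on the learning rate exactly when the margin exponent exceeds the dimension of the boundary. The upper bound comes from a margin inequality for the Bayes risk that gains one derivative over the classical margin inequality for the risk of a classifier.

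The proofs build on two lines of earlier work. The upper bound uses close pairs of inputs corrected by a local polynomial, as do Aronow and Lopatto (2026) and Dobriban et al. (2026) for estimating a regression variance. In our problem only signs are observed, and the noisy inputs have an arbitrary, possibly singular, distribution. The lower bound uses moment matching (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2019). It also imitates noise by random labels on a hidden finite support, as in Barber (2020) and Blais, Ferreira Pinto and Harms (2021). The additional difficulty here is that both hypotheses must keep a smooth Bayes boundary and satisfy the margin condition.

Section 2 introduces the model and the confidence bound. Section 3 gives the rate of the bound and the matching lower bound. Section 4 examines the role of a bounded input density, and Section 5 concludes. All proofs are in the Appendix.

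### 1.1 Notations

Fix $d\ge2$, $\alpha\ge1$ and $r\ge1$, and put $D=d-1$. We write a point of $[0,1]^d$ as $x=(u,z)$ with $u\in[0,1]^D$. Let $\underline\alpha=\lceil\alpha\rceil-1$, and let $\mathcal H$ be the set of $g:[0,1]^D\to\mathbb R$ with

$$\|g\|_{\mathcal H^\alpha}=\max_{|\mathbf m|\le\underline\alpha}\|\partial^{\mathbf m}g\|_\infty+\max_{|\mathbf m|=\underline\alpha}\sup_{u\ne u'}\frac{|\partial^{\mathbf m}g(u)-\partial^{\mathbf m}g(u')|}{\|u-u'\|^{\alpha-\underline\alpha}}\le r.$$

We write $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the fixed parameters of the statement at hand, and never on the sample size, the noise level or the distribution.

## 2 Bounding the Bayes risk from the data

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)\sim P$, where $X=(U,Z)\in[0,1]^d$ and $Y\in\{-1,1\}$. Let $P_X$ be the law of $X$ and $\eta(x)=\Pr(Y=1\mid X=x)$. The Bayes risk is

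$$R^*=\mathrm E\min\{\eta(X),1-\eta(X)\}.$$

### 2.1 Limitation of the test error

Fix $\gamma\in[1,\infty)$ and $C_M>0$. Let $\mathcal P$ be the set of distributions for which some $g\in\mathcal H$ satisfies the following conditions.

- **(B)** $(2\eta(X)-1)(Z-g(U))>0$ almost surely.
- **(M)** $\Pr(|Z-g(U)|\le t)\le C_Mt^\gamma$ for all $t\in(0,1/8]$.

This is the margin model of Kim, Ohn and Kim (2018) with a single horizon function. They use the Euclidean distance to the boundary. Since $g$ is Lipschitz, the Euclidean and vertical distances to its graph agree up to a constant factor. Let

$$\kappa=\frac{\alpha\gamma}{\alpha\gamma+d-1}.$$

Up to constants, the condition (E) in their Theorem 4 is the following one, with $\lambda=(\log^3n/n)^\kappa$.

- **(E)** $\Pr(\min\{\eta(X),1-\eta(X)\}>\lambda)\le\lambda$.

Condition (E) implies $R^*\le2\lambda$, and it is implied by $\Pr(0<\eta(X)<1)\le\lambda$. Our upper bound uses only the first of these properties, and our lower bound imposes the second. Hence the rates below also apply to testing (E) against a larger Bayes risk.

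The test error of any classifier yields an upper confidence bound for $R^*$. For the DNN learned with the hinge loss, Theorem 3 of Kim, Ohn and Kim (2018) shows that this bound has order $R^*+(\log^3n/n)^\kappa$ when $\eta$ stays away from $1/2$. This route cannot give a better exponent, because every learned classifier $\hat C_n$ satisfies

$$\sup_{P\in\mathcal P:\,R^*=0}\Pr(\hat C_n(X)\ne Y)\ge cn^{-\kappa}\tag{2.1}$$

for large $n$. Bounds of this type are known (García and Petersen, 2025), and Appendix A.7 gives the short argument.

### 2.2 A margin bound for the Bayes risk

Call a set of labelled points *$t$-separable* if some $g\in\mathcal H$ satisfies $y(z-g(u))>t$ at all of them. Let

$$K_n(t)=\min_{g\in\mathcal H}\#\{i\le n:Y_i(Z_i-g(U_i))\le t\}$$

be the least number of observations that must be removed to leave a $t$-separable set.

**Theorem 1.** *There is a constant $C_0=C_0(d,\alpha,r)$ such that, for every $s\in\mathbb N$, the statistic*

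$$\hat R_n=\frac{C_0}{n}\inf_{t>0}\max\Big\{K_n(t)+s,\ \big[(K_n(t)+s)\,t^{-(d-1)}\big]^{1/(\alpha+1)}\Big\}$$

*satisfies $\Pr(R^*\le\hat R_n)\ge1-2e^{-s}$ under every distribution $P$.*

Neither (B) nor (M) is assumed. For comparison, the classical covering argument (Bartlett, 1998) bounds the risk of the fitted classifier by a multiple of $(K_n(t)+s+t^{-(d-1)/\alpha})/n$. Theorem 1 replaces the entropy term $t^{-(d-1)/\alpha}$ by its weighted geometric mean with $K_n(t)+s$. For a $t$-separable sample, this gives $t^{-(d-1)/(\alpha+1)}$.

## 3 Optimal rates under the margin condition

For $\lambda\ge0$, let $\bar\lambda=\lambda\vee n^{-1}$ and

$$\psi_n(\lambda)=\max\big\{\bar\lambda,\ (n^{-\kappa})^{1-\theta}\,\bar\lambda^{\theta}\big\},\qquad\theta=\frac{(\gamma-d+1)_+}{(\alpha+1)\gamma}.$$

The next theorem gives the size of the confidence bound in the model.

**Theorem 2.** *For every $P\in\mathcal P$, we have $\mathrm E\hat R_n\le Cs\,\psi_n(R^*)$.*

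Given $\delta\in(0,1)$, choose $s$ with $2e^{-s}\le\delta$, and reject the hypothesis $R^*\le\lambda$ when $\hat R_n>Cs\psi_n(\lambda)/\delta$. By Markov's inequality, this test has level $\delta$ on $\mathcal P$. By Theorem 1, it has power at least $1-\delta$ against every distribution with $R^*>Cs\psi_n(\lambda)/\delta$.

For $\lambda\ge n^{-\kappa}$ we have $\psi_n(\lambda)=\lambda$, which cannot be improved. The following theorem covers the remaining range.

**Theorem 3.** *There is a constant $c_*=c_*(d,\alpha)>0$ with the following property. Let*

$$\mathcal P_0=\{P\in\mathcal P:\Pr(0<\eta(X)<1)\le\lambda\},\qquad\mathcal P_1=\{P\in\mathcal P:R^*\ge\psi_n(\lambda)/\log^{c_*}n\}.$$

*Then, as $n\to\infty$, uniformly in $\lambda\in[0,n^{-\kappa}]$,*

$$\inf_T\Big\{\sup_{P\in\mathcal P_0}\Pr(T=1)+\sup_{P\in\mathcal P_1}\Pr(T=0)\Big\}\ge1-o(1),$$

*where the infimum is over all tests based on the sample. This remains true if both classes are restricted to distributions for which $|2\eta-1|\ge1/3$ almost surely and $P_X$ has a density. If $\gamma>d$, the density may also be required to be at most 8.*

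Thus no confidence bound that is valid on $\mathcal P$ can improve the worst-case rate of Theorem 2 by more than a logarithmic factor.

### 3.1 Case 1: Small margin exponent

If $\gamma\le d-1$, then $\psi_n(\lambda)=\lambda\vee n^{-\kappa}$. Perfectly clean labels cannot be distinguished from labels with Bayes risk $n^{-\kappa}/\log^{c_*}n$. When $\eta$ stays away from $1/2$, the test error of the hinge-loss DNN is therefore an optimal certificate up to a logarithmic factor. No other diagnostic, including a histogram of fitted probabilities, has a better exponent.

### 3.2 Case 2: Large margin exponent

If $\gamma>d-1$ and $\lambda\le n^{-\kappa}$, the optimal rate is a weighted geometric mean of $n^{-\kappa}$ and $\bar\lambda$. In particular,

$$\psi_n(0)=n^{-1+\frac{d-1}{(\alpha+1)\gamma}},$$

which is polynomially smaller than $n^{-\kappa}$. For example, when $d=2$, $\alpha=1$ and $\gamma=2$, the learning rate is $n^{-2/3}$, while clean labels can be certified at the rate $n^{-3/4}$.

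The threshold has a simple informal explanation. When a smooth surface is threaded through randomly labelled points, close pairs force small margins. The fraction of points whose margin is below $\tau$ times the typical one is about $\tau^{d-1}$. Condition (M) allows a fraction proportional to $\tau^\gamma$. Close pairs therefore reveal additional noise only if $\gamma>d-1$.

### 3.3 Remarks regarding adaptation and condition (E)

The statistic $\hat R_n$ does not involve $\gamma$, $C_M$ or $\lambda$, so it adapts to all three. It does involve $\alpha$ and $r$, but a wrong choice of these affects only its size and not its validity.

At the level $\lambda=(\log^3n/n)^\kappa$ used by Kim, Ohn and Kim (2018), condition (E) can be distinguished from $R^*\ge C\lambda$. At the level $\lambda=n^{-\kappa}/\log^{2c_*}n$, this is impossible for every constant $C$. Indeed, $\theta<1/2$ gives $\psi_n(\lambda)/(\lambda\log^{c_*}n)\to\infty$. Up to logarithms, their level is thus the smallest at which the noise can be checked to within a constant factor.

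## 4 Use of a bounded input density

A bounded density of $P_X$ implies (M) with $\gamma=1$. For clean labels it gives the same learning rate, $n^{-\alpha/(\alpha+d-1)}$ (Korostelev and Tsybakov, 1993). For detecting noise, however, the two assumptions differ.

**Theorem 4.** *For all $B\ge1$ and $\delta>0$ there is a constant $C$ such that, if $P_X$ has a density bounded by $B$ and $R^*\ge Cn^{-(\alpha+1)/(\alpha+d)}$, then $\Pr(K_n(0)=0)\le\delta$.*

Under (B) with $R^*=0$, we have $K_n(0)=0$ almost surely. Hence, with a bounded density, checking separability detects noise polynomially below the learning rate. In particular, the last sentence of Theorem 3 cannot be extended to all $\gamma$. We do not claim that the rate in Theorem 4 is optimal.

## 5 Concluding Remarks

We found the minimax exponent for certifying a small Bayes risk under a smooth boundary and the margin condition. Certification is polynomially easier than learning exactly when $\gamma>d-1$.

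Several questions remain. The upper and lower bounds differ by a power of $\log n$, which we did not optimize. We treated a single horizon function, and the exponent in Case 2 may be different for boundaries with several pieces. The optimal rate under a bounded density is open for $\gamma\le d$. Finally, we did not study the computation of $K_n(t)$.

## A Appendix

### A.1 Standard tools

We use four published facts.

- **(F1)** If $f_0$ is fixed and $f$ ranges over a $v$-dimensional space of functions, the sets $\{f_0+f<0\}$ have VC dimension at most $v$ (Wenocur and Dudley, 1981). Hence for each $\epsilon>0$ there is $J'=J'(v,\epsilon)$ such that, under any distribution, with probability at least $1/2$ a sample of size $J'$ meets every such set of probability greater than $\epsilon$ (Blumer et al., 1989).
- **(F2)** Any $m$ polynomials of degree at most $\lceil\alpha\rceil$ on $\mathbb R^D$ realize at most $C(D,\alpha)m^D$ sign vectors in $\{-1,0,1\}^m$ (Warren, 1968; Pollack and Roy, 1993).
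- **(F3)** On an interval of length $b$, a polynomial $p$ of degree at most $k$ satisfies $\|p'\|_\infty\le2k^2\|p\|_\infty/b$ (A. A. Markov's inequality).
- **(F4)** A sum of independent Bernoulli variables with mean $\mu$ is smaller than $\mu/2$ with probability at most $e^{-\mu/8}$ (Chernoff's inequality).

### A.2 Random labels in a small cube

**Lemma 1.** *There are $J\in\mathbb N$ and $c>0$, depending only on $d,\alpha,r$, with the following property. Let $I\subset[0,1]^D$ be a cube of side $h$, and let $Q$ be any distribution on $I\times[0,1]$. Draw $J$ independent points from $Q$ and label them with independent fair signs. For every $t>0$, they fail to be $t$-separable with probability at least $c\min\{1,(t/h^\alpha)^D\}$.*

*Proof.* Let $\Pi$ be the space of polynomials on $\mathbb R^D$ of degree at most $\underline\alpha$, and let $v=\dim\Pi$. For $g\in\mathcal H$, let $p_g\in\Pi$ be its Taylor polynomial at the centre $u^0$ of $I$. Since $\alpha\ge1$, there is $a=Ch^\alpha$ such that, for all $u,u'\in I$,

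$$|(g-p_g)(u)|\le a,\qquad|(g-p_g)(u)-(g-p_g)(u')|\le a\|u-u'\|_\infty/h.\tag{A.1}$$

Let $\mathcal B\subset\Pi$ be a compact ball containing every $p_g$. Take $J=J'+2$, with $J'$ given by (F1) for $\epsilon=1/(4(v+1))$.

*Step 1: the first $J'$ points.* Define the compact set

$$\mathcal V=\{p\in\mathcal B:Y_i(Z_i-p(U_i))\ge-a\text{ for all }i\le J'\}.$$

If $g$ separates these points with any nonnegative margin, then $p_g\in\mathcal V$. Because the labels are fair, the set $\{y(z-p(u))<-a\}$ has probability $\frac12Q(|z-p(u)|>a)$. By (F1), with probability at least $1/2$,

$$Q(|z-p(u)|>a)\le\frac1{2(v+1)}\quad\text{for all }p\in\mathcal V.\tag{A.2}$$

Fix such an outcome of the first $J'$ points. If $\mathcal V$ is empty, the sample is not $t$-separable, so assume that it is not empty.

*Step 2: a basis adapted to $\mathcal V$.* Fix $p_0\in\mathcal V$, and let $v'\le v$ be the dimension of the span of $\mathcal V-p_0$. Choose $p_1,\dots,p_{v'}\in\mathcal V$ so that the vectors $p_j-p_0$ span the largest volume. This is the barycentric spanner of Awerbuch and Kleinberg (2008). By Cramer's rule, each $p\in\mathcal V$ has an expansion

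$$p-p_0=\sum_{j=1}^{v'}a_j(p_j-p_0),\qquad|a_j|\le1.\tag{A.3}$$

Let $E=\{u\in I:|p_j(u)-p_0(u)|\le2a\text{ for all }j\}$. Applying (A.2) to $p_0,\dots,p_{v'}$ gives $Q(u\in E)\ge1/2$.

*Step 3: a partition of $E$.* Put $M=\lceil(v+1)a/t\rceil$. Consider the polynomials $(p_j-p_0)/a$ for $1\le j\le v'$, together with the $D$ coordinates of $(u-u^0)/h$. All of them map $E$ into $[-2,2]$. Partition $E$ according to the values $\lfloor Mq(u)\rfloor$, where $q$ runs over these polynomials.

These values are determined by the signs of the polynomials $Mq-i$ for integers $|i|\le2M$, of which there are at most $(v+D)(4M+1)$. By (F2), there are at most $CM^D$ parts. By (A.1) and (A.3), if $u$ and $u'$ lie in the same part and $p_g\in\mathcal V$, then

$$|(g-p_0)(u)-(g-p_0)(u')|\le(v+1)a/M\le t.\tag{A.4}$$

*Step 4: the last two points.* By the Cauchy–Schwarz inequality, the $u$-coordinates of the last two points lie in a common part with probability at least $1/(4CM^D)$. Name these points $(U,Z)$ and $(U',Z')$ so that $Z-p_0(U)\le Z'-p_0(U')$. With conditional probability $1/4$, their labels are $+1$ and $-1$, respectively. In that case, any $g$ that separates all $J$ points with margin $t$ satisfies

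$$(g-p_0)(U)+t<Z-p_0(U)\le Z'-p_0(U')<(g-p_0)(U')-t,$$

which contradicts (A.4). So the sample fails to be $t$-separable with probability at least $1/(32CM^D)$. The result follows since $M\le C(1\vee h^\alpha/t)$. ∎

### A.3 Proof of Theorem 1

**Proposition 1.** *There is $C_0=C_0(d,\alpha,r)$ such that, for every $P$, $k\in\mathbb N$ and $t>0$,*

$$nR^*\ge C_0\max\{k,(kt^{-D})^{1/(\alpha+1)}\}\quad\text{implies}\quad\Pr(K_n(t)<k)\le e^{-k}.$$

*Proof.* Put $W=nR^*$ and $dQ=\min\{\eta,1-\eta\}\,dP_X/R^*$. We can write $P$ as a mixture that, with probability $2R^*$, draws $X$ from $Q$ and gives it an independent fair label. Call such observations *pure noise*. By (F4), there are at least $W$ of them, except with probability $e^{-W/4}$.

Take $C_0\ge4J$, and partition $[0,1]^D$ into cubes of side $h$, where $1/h=\lfloor(W/(4J))^{1/D}\rfloor$. Condition on which observations are pure noise and on the cubes that contain them. Within each cube, split these observations by index into groups of $J$, discarding fewer than $J$. In total at most $W/4$ observations are discarded, so at least $W/(2J)$ groups remain.

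The groups are conditionally independent, and Lemma 1 applies to each. Since $h^{-D}\ge cW$, the number of groups that are not $t$-separable has conditional mean at least

$$c\min\{W,\ t^DW^{\alpha+1}\}\ge cC_0k.$$

Every $g\in\mathcal H$ has a point of margin at most $t$ in each such group, so $K_n(t)$ is at least their number. If $C_0\ge8$ and $cC_0\ge16$, then (F4) gives $\Pr(K_n(t)<k)\le e^{-W/4}+e^{-2k}\le e^{-k}$. ∎

*Proof of Theorem 1.* Let $V=nR^*/C_0$. For each integer $k\in[s,V]$, put $t_k=(k/V^{\alpha+1})^{1/D}$. By Proposition 1, we have $K_n(t_k)\ge k$ for all these $k$, except with probability $\sum_{k\ge s}e^{-k}\le2e^{-s}$.

On this event, fix $t>0$ and let $k=K_n(t)+s$. Either $V<k$, or $K_n(t)<k\le K_n(t_k)$. In the second case $t<t_k$, because $K_n$ is nondecreasing, and hence $V<(kt^{-D})^{1/(\alpha+1)}$. Taking the infimum over $t$ gives $R^*\le\hat R_n$. ∎

### A.4 Proof of Theorem 2

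Let $\tilde\lambda=R^*\vee n^{-1}$ if $\gamma>D$, and $\tilde\lambda=R^*\vee n^{-\kappa}$ otherwise. In both cases $n^{-1}\le\tilde\lambda\le\psi_n(R^*)$. Put $t=\tilde\lambda^{1/\gamma}$.

Condition (M) extends to all $t>0$ with the constant $C_M\vee8^\gamma$. Using the true boundary in the definition of $K_n$, we obtain

$$\mathrm EK_n(t)\le nR^*+n\Pr(|Z-g(U)|\le t)\le Cn\tilde\lambda.$$

By Jensen's inequality,

$$\mathrm E\hat R_n\le Cs\Big\{\tilde\lambda+\frac{(n\tilde\lambda^{1-D/\gamma})^{1/(\alpha+1)}}n\Big\}=Cs\Big\{\tilde\lambda+\tilde\lambda\Big(\frac{n^{-\kappa}}{\tilde\lambda}\Big)^{\frac{\alpha\gamma+D}{(\alpha+1)\gamma}}\Big\}.$$

If $\gamma\le D$, the last term in braces is at most $\tilde\lambda$. If $\gamma>D$, the exponent equals $1-\theta$, so that term is at most $\psi_n(R^*)$. ∎

### A.5 Proof of Theorem 3

Throughout this subsection $n$ is large, and

$$k=\lceil\log n\rceil,\qquad L=16k^4,\qquad\Lambda=\{4k^2,4k^2+1,\dots,L\},\qquad\Delta=(\gamma-D)_+.$$

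We need two lemmas. The first is an extrapolation formula with bounded coefficients.

**Lemma 2.** *There are real numbers $(\sigma_l)_{l\in\Lambda}$ with $\sum_l|\sigma_l|\le2$ such that $\sum_l\sigma_lp(1/l)=p(0)$ for every polynomial $p$ of degree at most $k$.*

*Proof.* Each point of $[0,1/(4k^2)]$ is within $1/L$ of some $1/l$ with $l\in\Lambda$. On this interval, (F3) gives $\|p'\|_\infty\le(L/2)\|p\|_\infty$. Hence $\|p\|_\infty\le\max_l|p(1/l)|+\|p\|_\infty/2$, and so $|p(0)|\le2\max_l|p(1/l)|$. Now apply the Hahn–Banach theorem to the functional $(p(1/l))_{l\in\Lambda}\mapsto p(0)$. ∎

The second lemma threads a smooth function through random labels. Let $\nu_*$ be the law of $(w,y)$, where $w$ is uniform on $[1/4,3/4]^D$ and, independently, $y=1$ with probability $2/3$ and $y=-1$ otherwise. Under $\Pr_l$, let $\omega=((w_i,y_i))_{i\le l}$ be a sample of size $l$ from $\nu_*$. The points $w_i$ are almost surely distinct.

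**Lemma 3.** *There is $H\in[1,\log^{c_2}n]$, with $c_2=c_2(d,\alpha)$, for which the following holds for all $l\in\Lambda$. To each $\omega$ we can assign $\tau(\omega)\in(0,1]$ and a smooth function $G_\omega$ supported in $[1/8,7/8]^D$ such that:*

1. *$y_iG_\omega(w_i)\ge\tau(\omega)$ for all $i$;*
2. *all derivatives of $G_\omega$ of orders $0,\dots,\lceil\alpha\rceil$ are bounded by $H$;*
3. *for every $\tau_0\in[1/n,1]$,*

$${\Pr}_l(\tau<\tau_0)\le CL\tau_0^D,\qquad\mathrm E_l[\tau^{-\gamma}\mathbf 1(\tau\ge\tau_0)]\le CL\tau_0^{-\Delta}.$$

*Proof.* Let $b=(L\log n)^{-1/D}\le1/8$ and $N_i=\{j\ne i:\|w_j-w_i\|\le b\}$. Fix a smooth $\chi$ supported in the unit ball with $\chi(0)=1$, and define

$$G_\omega(w)=\sum_{i=1}^ly_i\,\chi\Big(\frac{w-w_i}b\Big)\prod_{j\in N_i}\frac{\langle w-w_j,w_i-w_j\rangle}{2b\,\|w_i-w_j\|}.$$

The $i$th term vanishes at every $w_j$ with $j\ne i$. Therefore $y_iG_\omega(w_i)=\tau_i$, where $\tau_i=\prod_{j\in N_i}\|w_i-w_j\|/(2b)$. Taking $\tau=\min_i\tau_i$ gives the first claim.

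On the support of the $i$th term, each affine factor is bounded by 1 and has gradient of norm at most $1/b$. By the Leibniz rule, the second claim holds with $H=CL(L/b)^{\lceil\alpha\rceil}$.

Let $\beta=D-1/\log n$. Given $w_i$, the other points are independent with density at most $2^D$. Hence

$$\mathrm E_l\tau_i^{-\beta}\le\Big(1+2^D\int_{\|w\|\le b}(2b/\|w\|)^\beta dw\Big)^L\le(1+Cb^D\log n)^L\le e^C,$$

and $\mathrm E_l\tau^{-\beta}\le CL$. Note that $\tau_0^{-1/\log n}\le e$. The first inequality of the third claim now follows from Markov's inequality. The second follows because $\tau^{-\gamma}\le\tau_0^{-\Delta-1/\log n}\tau^{-\beta}$ when $\tau_0\le\tau\le1$. ∎

*Proof of Theorem 3.* Write $\psi=\psi_n(\lambda)$. For $\lambda\le n^{-\kappa}$, we have $\bar\lambda\le\psi\le1$. Since $\theta=\Delta/(\alpha\gamma+D+\Delta)$, we also have

$$(n\psi)^{\alpha\gamma+D+\Delta}=n^D(n\bar\lambda)^\Delta.\tag{A.5}$$

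Put $\tau_0=(\bar\lambda/\psi)^{1/D}\in[1/n,1]$.

*Step 1: two priors for one cell.* Let $\nu_\omega$ be the empirical measure of $\omega$, and let $\nu_\omega^+$ be the same measure with every label changed to $+1$. Let $\rho=1/(2L)$, and let $\dagger$ be a dummy outcome. Define the probability measures

$$\mu_*=\rho\nu_*+(1-\rho)\delta_\dagger,\qquad\mu_{\omega,\xi}=\rho\nu_\omega+\xi\nu_\omega^+ +(1-\rho-\xi)\delta_\dagger,\quad0\le\xi\le1/4.$$

A cell will be in one of three kinds of *state* $\zeta$, with associated law $\mu_\zeta$.

- In the *noisy* state $\zeta=*$, the conditional probability of the label $+1$ is $2/3$.
- In a *clean* state $\zeta=(\omega,0)$, where $\tau(\omega)\ge\tau_0$, the label is a function of the location.
- In a *repaired* state $\zeta=(\omega,1/l')$, where $\tau(\omega)<\tau_0$ and $l'\in\Lambda$, the conditional probability of $+1$ is at least $2/3$, because $1/l'\ge2\rho$.

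Fix $j\le k$. Expand $\nu_\omega^{\otimes j}$ and group the $j$-tuples of indices by their pattern of coincidences. A pattern with $i$ distinct indices has total weight $l(l-1)\cdots(l-i+1)/l^j$. This is a polynomial in $1/l$ of degree at most $j$, and its value at zero is $\mathbf 1(i=j)$. Lemma 2 therefore gives $\sum_l\sigma_l\mathrm E_l\nu_\omega^{\otimes j}=\nu_*^{\otimes j}$. Also, $\mu_{\omega,\xi}^{\otimes j}$ is a polynomial in $\xi$ of degree at most $j$. Expanding the tensor powers, we obtain

$$\sum_l\sigma_l\,\mathrm E_l\mu_{\omega,0}^{\otimes j}=\mu_*^{\otimes j},\qquad\sum_{l'}\sigma_{l'}\,\mu_{\omega,1/l'}^{\otimes j}=\mu_{\omega,0}^{\otimes j}.\tag{A.6}$$

Define a signed measure $\Sigma$ on the clean and repaired states by

$$\int F\,d\Sigma=\sum_l\sigma_l\,\mathrm E_l\Big[\mathbf 1(\tau\ge\tau_0)F(\omega,0)+\mathbf 1(\tau<\tau_0)\sum_{l'}\sigma_{l'}F(\omega,1/l')\Big].$$

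It has total mass 1 and total variation at most 4. By (A.6), $\int\mu_\zeta^{\otimes j}d\Sigma=\mu_*^{\otimes j}$. Let $\Sigma=\Sigma^+-\Sigma^-$ be its Jordan decomposition, and let $A\in[1,5/2]$ be the mass of $\Sigma^+$. Then

$$\pi_0=\Sigma^+/A,\qquad\pi_1=(\delta_*+\Sigma^-)/A$$

are probability measures, and

$$\int\mu_\zeta^{\otimes j}\,d\pi_0=\int\mu_\zeta^{\otimes j}\,d\pi_1\quad\text{for all }j\le k.\tag{A.7}$$

The noisy state has probability zero under $\pi_0$ and at least $2/5$ under $\pi_1$.

For a clean state, set $G_\zeta=G_\omega$ and $\tau_\zeta=\tau(\omega)$. For the other states, set $\tau_\zeta=1$ and $G_\zeta=G_*$, where $G_*$ is a fixed smooth function supported in $[1/8,7/8]^D$ and equal to 1 on $[1/4,3/4]^D$. For large $n$, its derivatives up to order $\lceil\alpha\rceil$ are also bounded by $H$. By Lemma 3, for $i=0,1$,

$$\pi_i(\text{repaired})\le CL\tau_0^D,\qquad\int\tau_\zeta^{-\gamma}\,d\pi_i\le CL\tau_0^{-\Delta}.\tag{A.8}$$

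*Step 2: the distributions.* Let $c_3=5\vee(c_2D/\alpha)$ and $1/h=\lfloor(n\psi/\log^{c_3}n)^{1/D}\rfloor$. Divide $[0,1]^D$ into $m=h^{-D}$ cubic cells with lower corners $u^{(1)},\dots,u^{(m)}$. Then $m\le n$, and (A.5) shows that $m\to\infty$ uniformly in $\lambda$.

Draw states $\zeta_1,\dots,\zeta_m$ independently, either all from $\pi_0$ or all from $\pi_1$. Given the states, define $P$ by the following rule for one observation.

1. Select each cell with probability $1/n$, and no cell with probability $1-m/n$.
2. If cell $j$ is selected, draw from $\mu_{\zeta_j}$. If the outcome is $(w,y)$, set $X=(u^{(j)}+hw,1/2)$ and $Y=y$.
3. If the outcome is $\dagger$, or no cell is selected, draw $X$ uniformly from $[0,1]^D\times[7/8,1]$ and set $Y=1$.

*Step 3: membership in the model.* For a small constant $c_1\le1$, let

$$g(u)=\frac12-\frac{c_1h^\alpha}H\sum_{j=1}^mG_{\zeta_j}\Big(\frac{u-u^{(j)}}h\Big).$$

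The summands have disjoint supports, so the derivatives of $g-1/2$ of order $i\le\lceil\alpha\rceil$ are bounded by $c_1h^{\alpha-i}$. Those of order $\underline\alpha$ therefore have increments at most

$$Cc_1h^{\alpha-\underline\alpha}\min\{1,\|u-u'\|/h\}\le Cc_1\|u-u'\|^{\alpha-\underline\alpha}.$$

Choose $c_1$ so that $\|g-1/2\|_{\mathcal H^\alpha}\le1/8$. Then $g\in\mathcal H$.

By construction, (B) holds and $|2\eta-1|\ge1/3$. The points generated by rule 3 have $|z-g(u)|\ge1/4$. Those generated by rule 2 in cell $j$ have $|z-g(u)|\ge t_j$, where $t_j=c_1h^\alpha\tau_{\zeta_j}/H$. Hence, for $t\le1/8$,

$$\Pr(|Z-g(U)|\le t)\le\frac1n\sum_j\mathbf 1(t_j\le t)\le St^\gamma,\qquad S=\frac1n\sum_jt_j^{-\gamma}.$$

Under either prior, (A.8) and (A.5) give

$$\mathrm ES\le CLH^\gamma\,\frac{m^{1+\alpha\gamma/D}}n\Big(\frac\psi{\bar\lambda}\Big)^{\Delta/D}\le CLH^\gamma(\log n)^{-c_3(1+\alpha\gamma/D)}\le\frac C{\log n}.$$

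So with probability $1-o(1)$ we have $S\le2^{-\gamma}C_M$, and in particular $P\in\mathcal P$.

*Step 4: the noise levels.* Under $\pi_0$, the probability $\Pr(0<\eta(X)<1)$ is at most $1/n$ times the number of repaired cells. By (A.8), this number has mean at most

$$CLm\tau_0^D\le CLn\bar\lambda/\log^{c_3}n=o(n\bar\lambda).$$

With probability $1-o(1)$ it is therefore smaller than $n\bar\lambda$, which means that it is zero if $\lambda<1/n$. Thus $P\in\mathcal P_0$ with probability $1-o(1)$.

Under $\pi_1$, at least $m/5$ cells are noisy with probability $1-o(1)$, by (F4). Each contributes $\rho/(3n)$ to the Bayes risk, so

$$R^*\ge\frac{\rho m}{15n}\ge\frac{\psi}{\log^{c_3+5}n}.$$

Taking $c_*=c_3+5$, we have $P\in\mathcal P_1$ with probability $1-o(1)$.

*Step 5: indistinguishability.* The cells selected by the $n$ observations have the same law under both priors and are independent of the states. The probability that some cell is selected more than $k$ times is at most $m/(k+1)!\le n/(k+1)!=o(1)$. For every other selection, (A.7) and the independence of the states show that the conditional law of the sample is the same under both priors.

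The two mixture laws of the sample are thus at total variation distance $o(1)$. For any test, the two error probabilities averaged over the priors sum to at least $1-o(1)$. Together with Steps 3 and 4, this proves the inequality.

*Step 6: densities.* Add to each input generated by rule 2 an independent vector uniform on $[-e_n,e_n]^d$, where $e_n=n^{-1/d}$ if $\gamma>d$ and $e_n=n^{-2}$ otherwise. The same perturbation is used under both priors, so Step 5 is unaffected.

When $S\le2^{-\gamma}C_M$, we have $h\ge t_j\ge(nS)^{-1/\gamma}\ge cn^{-1/\gamma}$, whereas $e_n=o(n^{-1/\gamma})$. Since $g$ is Lipschitz, each perturbed point stays over its own cell and on its own side of the boundary, with $|z-g(u)|\ge t_j/2$. So (M) holds with the constant $2^\gamma S\le C_M$.

In clean cells the label still equals the sign of $z-g(u)$. In repaired cells $\eta\ge2/3$, and in noisy cells $\eta=2/3$. Hence (B) and Step 4 remain valid. The perturbed points have density at most $n^{-1}(2e_n)^{-d}$, which is at most 1 if $\gamma>d$. The other points lie in a disjoint region and have density at most 8. ∎

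### A.6 Proof of Theorem 4

Use $W$, $Q$ and $h$ from the proof of Proposition 1. Keep only the cubes $I$ with $Q(u\in I)\ge h^D/2$. They carry at least half of the mass of $Q$. Except with probability $e^{-W/8}$, they contain at least $W/2$ pure noise observations, and hence at least $W/(4J)$ groups.

On a kept cube, the conditional law of $Q$ has density at most $B'=2B/(R^*h^D)$. Run Steps 1–3 of Lemma 1 for this law with $t=R^*/(16B)$, so that $2tB'h^D=1/4$. Let the parts of $E$ have probabilities $q_j$ and $D$-dimensional volumes $V_j$. The probability that the last two points lie over a common part, with values of $z-p_0(u)$ differing by more than $t$, is at least

$$\sum_jq_j(q_j-2tB'V_j)_+\ge\sum_j(q_j-2tB'V_j)_+^2\ge\frac{(1/2-1/4)^2}{CM^D}.$$

If their labels are as in Step 4 of Lemma 1, then (A.4) shows that the group is not even $0$-separable.

The number of such groups therefore has conditional mean at least $c\min\{W,W^{\alpha+1}(R^*)^D\}$. This equals $c\min\{nR^*,n^{\alpha+1}(R^*)^{\alpha+d}\}$, which can be made as large as we wish by the choice of $C$. The result follows from (F4). ∎

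### A.7 Proof of (2.1)

Divide $[0,1]^D$ into $m=h^{-D}$ cells. Place an atom of mass $1/n$ at height $1/2$ over the centre of each cell, and give the atoms independent fair labels $y_j$. Spread the remaining mass as in rule 3 of Appendix A.5.

For small $c$, the function $g(u)=1/2-ch^\alpha\sum_jy_jG_*((u-u^{(j)})/h)$ belongs to $\mathcal H$ and satisfies (B), and $R^*=0$. Condition (M) holds if $m/n\le C_M(ch^\alpha)^\gamma$, which allows $m\ge cn^{1-\kappa}$.

Each atom is absent from the sample with probability $(1-1/n)^n\ge1/4$, and it is then misclassified with probability $1/2$. The average risk is therefore at least $m/(8n)\ge cn^{-\kappa}$. ∎
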